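# The Step Size Threshold of the Newton-type Incremental Method under Cyclic and Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Newton-type incremental method (NIM) of Rodomanov and Kropotov for a strongly convex sum of $n$ smooth convex functions with condition number $\kappa$. For incremental gradient methods, random order permits steps $n$ times longer than cyclic order. We ask whether this is true of NIM, and show that the answer changes near $\kappa=n$. If $\kappa\le n/4$, random order converges globally with steps of order $1/\kappa$, while the threshold for cyclic order is of order $1/(n\kappa)$. If $\kappa$ exceeds $n$ by a polylogarithmic factor, the ranking is reversed: the threshold is asymptotically $2/(n\kappa)$ for cyclic order and $1/(n\kappa)$ for random order. We also reduce the global complexity bound of cyclic NIM from $n^2\kappa^5$ to $n\kappa^2$ iterations per digit of accuracy, which is tight for steps below the threshold.

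## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2\Big],\tag{1}$$

where $n\ge2$, $\mu>0$, and the $f_i$ are twice continuously differentiable with $0\preceq\nabla^2f_i\preceq L_fI$. Its condition number is $\kappa:=(L_f+\mu)/\mu$, its minimizer is $x^*$, and $f^*:=f(x^*)$. Let $\mathcal F(n,\kappa)$ be the class of these problems in all dimensions.

**Context.** NIM [8] stores a second-order Taylor model of every $f_i$ and renews one model per iteration. With unit steps it converges superlinearly near $x^*$. Global convergence is proved in [8] for cyclic order and steps of order $1/(n\kappa^4)$. That paper also reports that cyclic order was faster than random order in all its experiments, contrary to experience with gradient methods.

If the Hessians are replaced by zero, NIM with step $\alpha$ becomes an aggregated gradient method with step $\alpha/\mu$. The theory of such methods suggests that $\alpha$ should be of order $1/(n\kappa)$ under cyclic order and of order $1/\kappa$ under random order [10, 12]. Does the benefit of randomization survive when the Hessians are used?

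**Contributions.** We bound the threshold below which every constant step gives global convergence on $\mathcal F(n,\kappa)$.

| Order | $18\le\kappa\le n/4$ | $n\to\infty$ and $\kappa/(n\ln^6n)\to\infty$ |
|---|---|---|
| cyclic | between $2/(n\kappa)$ and $18/(n\kappa)$ | $(2+o(1))/(n\kappa)$ |
| random | at least $1/(100\kappa)$ | $(1+o(1))/(n\kappa)$ |

As $\kappa$ crosses a polylogarithmic window around $n$, random order goes from being better by a factor of order at least $n$ to being worse by a factor of two. In the ill-conditioned regime, no rule for reshuffling the components between epochs improves on the cyclic constant.

**Related work.** The global theorem of [8] gives $O(n^2\kappa^5)$ iterations per digit of accuracy, and we know of no better published bound for NIM on this class. The conference version [9] extends the method to composite problems. Kovalev et al. [5] prove a local linear rate for random order and unit steps. Wai et al. [13] use the same gradient estimate without the inverse Hessian, with steps that depend on the initial error. Recent near-optimal second-order methods for finite sums [11, 14] are different algorithms and assume Lipschitz Hessians. For the first-order methods SAG and IAG, see [4, 10, 12, 15]. Their worst-case bounds on $\mathcal F(n,\kappa)$ remain better than those of NIM.

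Several of our tools are borrowed. A sum of upper models serves as a potential in MISO [6]. Charging delays to past squared steps is standard for aggregated gradient methods [12]. The resemblance between SAG and momentum is discussed in [10]. Modifying Hessians only near the iterates is used in [2], and cycles on roots of unity are used in [3]. The main new ingredients are an energy estimate with a changing metric and a construction that steers NIM through its stored Hessians without knowing future indices.

## 2 Method NIM

At iteration $k$ the method has a point $x_k$ and centers $v_k^1,\dots,v_k^n$. With $H_k^i:=\nabla^2f_i(v_k^i)$, its models are

$$m_k^i(x):=f_i(v_k^i)+\langle\nabla f_i(v_k^i),x-v_k^i\rangle+\tfrac12\|x-v_k^i\|_{H_k^i}^2,\qquad m_k(x):=\frac1n\sum_im_k^i(x)+\frac\mu2\|x\|^2,$$

where $\|z\|_H^2:=\langle Hz,z\rangle$. Put $A_k:=\mu I+\frac1n\sum_iH_k^i$ and $p_k:=\nabla m_k(x_k)$. For a step size $\alpha\in(0,1]$, the iteration is

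$$x_{k+1}=x_k+\Delta_k,\qquad\Delta_k:=-\alpha A_k^{-1}p_k.\tag{2}$$

Then the center with index $i_k$ moves to $x_{k+1}$, and the other centers stay in place.

The order is *cyclic* if $i_k=(k\bmod n)+1$, and *random* if the $i_k$ are independent and uniform. A step size is *safe* for an order if $\mathbb E\|x_k-x^*\|^2\to0$ for every problem in $\mathcal F(n,\kappa)$, every $x_0$ and all initial centers. The *threshold* is the largest $a\le1$ such that every step in $(0,a)$ is safe.

## 3 Convergence analysis

We state the convergence results first and the divergence results second. All proofs are in the Appendix.

**Theorem 1** (global convergence rate)**.** *Let $\nu=n$ for cyclic order and $\nu=2n$ for random order. Suppose*

$$\alpha<\bar\alpha:=\frac2{1+\nu(\kappa-1)},$$

*and put $\theta:=1-\alpha/\bar\alpha$. For any initialization there is a constant $C_0$ such that*

$$\mathbb E f(x_k)-f^*\le C_0\Big(1-\frac\theta{2\kappa}\min\Big\{\alpha,\frac1{16n}\Big\}\Big)^k.$$

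*If all centers start at $x_0$, one can take $C_0=f(x_0)-f^*$.*

**Theorem 2** (long steps under random order)**.** *Suppose the order is random, $n\ge4\kappa$ and $\alpha\le1/(100\kappa)$. For any initialization there is a constant $C_0$ such that*

$$\mathbb E f(x_k)-f^*\le C_0\Big(1-\frac{\min\{\alpha,1/n\}}{1000\kappa}\Big)^k.$$

*If all centers start at $x_0$, one can take $C_0=n(f(x_0)-f^*)$.*

For the next theorem, let all centers start at $x_0$. The *age* of center $i$ is $a_k^i:=k-j$ if it was last set to $x_j$. Let $\bar a_k:=\frac1n\sum_ia_k^i$. Given an integer $R\ge1$, put $T:=Rn$. We call $i_0,\dots,i_{k-1}$ *$(R,\tau)$-regular* if:

- every block of $T$ consecutive terms contains every index;
- no block of at most $T$ consecutive terms contains an index more than $3R$ times;
- $\bar a_j+\frac12\ge\tau$ for $T\le j\le k$.

Along a regular sequence, all ages are less than $T$.

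**Theorem 3** (divergence)**.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1]$, $n/2\le\tau\le Rn$, and*

$$\kappa\ge\frac{CnR^6}{\varepsilon^4},\qquad\frac{1+\varepsilon}{\tau\kappa}\le\alpha\le1.$$

*Then there are a problem in $\mathcal F(n,\kappa)$ with $d=n+1$ and a point $x_0$ such that, for every $k$ and every $(R,\tau)$-regular sequence $i_0,\dots,i_{k-1}$,*

$$\|x_k-x^*\|^2\ge\frac15\Big(1+\frac{c\,\varepsilon^2}{nR^4}\Big)^k\|x_0-x^*\|^2.$$

One problem serves all regular sequences, so the indices may also be chosen adaptively.

**Theorem 4** (sharpness)**.** *There is an absolute constant $C'$ such that the following hold for every $\varepsilon\in(0,1]$.*

1. *If $\kappa\ge C'n/\varepsilon^4$, no step $\alpha\ge2(1+\varepsilon)/(n\kappa)$ is safe for cyclic order. The same holds for every order that visits each component once per epoch.*
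2. *If $n\ge n_0(\varepsilon)$ and $\kappa\ge C'n\ln^6n/\varepsilon^4$, no step $\alpha\ge(1+\varepsilon)/(n\kappa)$ is safe for random order.*
3. *If $\kappa\ge18$, some step $\alpha\le18/(n\kappa)$ is not safe for cyclic order.*
4. *For every $\kappa\ge3$, $\alpha$ and $k$, there are a problem in $\mathcal F(n,\kappa)$ and a point $x_0\ne x^*$ such that, with all centers starting at $x_0$ and under any order,*
$$f(x_k)-f^*\ge\Big(1-\frac\alpha{\kappa-1}\Big)^{2k}(f(x_0)-f^*).$$

Since $\bar\alpha\ge2/(\nu\kappa)$, Theorems 1, 2 and 4 give the table in Section 1.

## 4 Implementation details

**Step size.** With $\alpha=1/(n\kappa)$, cyclic NIM needs $O(n\kappa^2)$ iterations per digit of accuracy. By parts 3 and 4 of Theorem 4, no step below the threshold improves this by more than a constant factor when $\kappa\ge18$.

**Order of component selection.** If $n\ge4\kappa$, random order with $\alpha=1/(100\kappa)$ needs only $O(n\kappa)$ iterations per digit. In the ill-conditioned regime both orders need $\Theta(n\kappa^2)$ at their best safe step.

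The transition occurs near $\kappa=n$ because discarding one Hessian can reduce $A_k$ in some direction by a factor of up to $1+(\kappa-1)/n$. When this factor is close to one, the stale information acts as damped momentum under random order. When it is large, a single update can redirect the method. The choice $\mu=1/n$ in the experiments of [8] gives $\kappa=1+nL_f$, which is on the scale of this transition.

**Scope.** These are worst-case results, and we report no experiments. For random order, we do not determine the threshold inside the polylogarithmic window, and we bound it only from below when $\kappa\le n/4$. Divergence under random order is proved in mean square and, over long finite horizons, with high probability. The problems in Theorem 3 have rapidly varying Hessians and are not linear models.

## A Global convergence rate: proof

### A.1 Outline of the proof and notation

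We follow an upper estimate of $f(x_k)$ that cannot increase when a center is updated (Lemma 1). We then bound the cost of moving away from the centers (Lemma 2).

Let $\mathbb E_k$ denote expectation over $i_k$, and put

$$\bar v_k:=\frac1n\sum_iv_k^i,\qquad w_k:=x_k-\bar v_k,\qquad S_k:=\frac1n\sum_i\|x_k-v_k^i\|^2.$$

A prime means that $x_k$ is replaced by $x_{k+1}$ while the centers $v_k^i$ are kept. Thus $w_k'=w_k+\Delta_k$ and

$$S_k'-S_k=\|w_k'\|^2-\|w_k\|^2=2\langle w_k,\Delta_k\rangle+\|\Delta_k\|^2.$$

Any two Hessians of $f_i$ differ by at most $L_f$ in norm. Hence $|f_i(x)-m_k^i(x)|\le\frac{L_f}2\|x-v_k^i\|^2$ and $\|\nabla f(x_k)-p_k\|^2\le L_f^2S_k$. Also, (2) gives

$$m_k(x_{k+1})=m_k(x_k)-\Big(\frac1\alpha-\frac12\Big)\|\Delta_k\|_{A_k}^2.\tag{3}$$

### A.2 Main estimate

**Lemma 1** (upper model)**.** *The quantity $U_k:=m_k(x_k)+\frac{L_f}2S_k-f^*$ satisfies*

$$f(x_k)-f^*\le U_k\le f(x_k)-f^*+L_fS_k,$$

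$$U_{k+1}\le U_k-\Big(\frac1\alpha-\frac12\Big)\|\Delta_k\|_{A_k}^2+\frac{L_f}2(S_k'-S_k).$$

*Proof.* The first line follows from the bound on $|f_i-m_k^i|$. For the second, apply (3). Updating center $i=i_k$ then replaces $m_k^i(x_{k+1})+\frac{L_f}2\|x_{k+1}-v_k^i\|^2$ by $f_i(x_{k+1})$, which is no larger. □

**Lemma 2** (cost of delays)**.** *There are $Y_k\ge0$ and $W_k\ge\max\{S_k,Y_k\}$ such that*

$$S_k'-S_k+\mathbb E_kY_{k+1}-Y_k\le\nu\|\Delta_k\|^2,\qquad\mathbb E_kW_{k+1}\le\Big(1-\frac1{2n}\Big)W_k+2n\|\Delta_k\|^2.$$

*This holds for $k\ge n$. If all centers start at $x_0$, it holds for $k\ge0$, with $Y_0=W_0=0$.*

*Proof. Cyclic order.* The centers are $x_k,\dots,x_{k-n+1}$. If they start at $x_0$, we set $x_j:=x_0$ for $j<0$. With sums over $s=1,\dots,n-1$, we have $w_k=\sum_s\pi_s\Delta_{k-s}$, where $\pi_s:=1-s/n$ and $\sum_s\pi_s=(n-1)/2$. Define

$$Y_k:=\sum_s(\pi_s+\dots+\pi_{n-1})\|\Delta_{k-s}\|^2,\qquad W_k:=2n\sum_s\Big(1-\frac1{2n}\Big)^{s-1}\|\Delta_{k-s}\|^2.$$

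The first inequality follows by adding

$$2\langle w_k,\Delta_k\rangle\le\frac{n-1}2\|\Delta_k\|^2+\sum_s\pi_s\|\Delta_{k-s}\|^2,\qquad Y_{k+1}-Y_k=\frac{n-1}2\|\Delta_k\|^2-\sum_s\pi_s\|\Delta_{k-s}\|^2.$$

The second is immediate. Both $S_k$ and $Y_k$ are at most $n\sum_s\|\Delta_{k-s}\|^2\le W_k$.

*Random order.* Take $W_k:=S_k$ and $Y_k:=(n\|w_k\|^2+S_k)/(n+1)\le S_k$. Since $w_{k+1}=w_k'-\frac1n(x_{k+1}-v_k^{i_k})$,

$$\mathbb E_k\|w_{k+1}\|^2=\Big(1-\frac2n\Big)\|w_k'\|^2+\frac{S_k'}{n^2},\qquad\mathbb E_kS_{k+1}=\Big(1-\frac1n\Big)S_k'.$$

Thus the left-hand side of the first inequality equals $\frac{2n}{n+1}\|w_k'\|^2-2\|w_k\|^2$. It is at most $2n\|\Delta_k\|^2$, because $\|w_k'\|^2\le(1+\frac1n)\|w_k\|^2+(n+1)\|\Delta_k\|^2$. The second inequality follows from $S_k'\le(1+\frac1{2n})S_k+(2n+1)\|\Delta_k\|^2$. □

### A.3 Proof of Theorem 1

Let $\Psi_k:=U_k+\frac{L_f}2Y_k+\frac{\theta L_f}8W_k\ge f(x_k)-f^*$. We have

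$$L_f\|\Delta_k\|^2\le(\kappa-1)\|\Delta_k\|_{A_k}^2,\qquad\frac1\alpha-\frac12-\frac{\nu(\kappa-1)}2=\frac\theta\alpha,\qquad\alpha n(\kappa-1)\le2.$$

Therefore Lemmas 1 and 2 give

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac\theta{2\alpha}\|\Delta_k\|_{A_k}^2-\frac{\theta L_f}{16n}W_k.$$

By strong convexity, $f(x_k)-f^*\le(\|p_k\|^2+L_f^2S_k)/\mu$. Also $\|p_k\|^2\le\kappa\mu\|\Delta_k\|_{A_k}^2/\alpha^2$. Hence

$$\Psi_k\le\frac\kappa{\alpha^2}\|\Delta_k\|_{A_k}^2+2\kappa L_fW_k.$$

Comparing the last two displays gives the stated contraction. If all centers start at $x_0$, then $\Psi_0=f(x_0)-f^*$. □

## B Long steps under random order: proof

### B.1 Outline of the proof and notation

We treat $p_k$ as a momentum, with kinetic energy

$$P_k:=\frac{\alpha n}2\|p_k\|_{A_k^{-1}}^2=\frac n{2\alpha}\|\Delta_k\|_{A_k}^2.$$

Lemma 3 shows that this energy is dissipated, up to sampling noise. Lemma 4 pays for the noise. Both use the nonnegative quantities

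$$D_k:=\frac1n\sum_i\big[f_i(x_k)-f_i(v_k^i)-\langle\nabla f_i(v_k^i),x_k-v_k^i\rangle\big],\qquad Q_k:=\frac1{2n}\sum_i\|x_k-v_k^i\|_{H_k^i}^2.$$

Write $N_k:=D_k'+Q_k'$, $F_k:=f(x_k)-f^*$ and $e_i:=\nabla f_i(x_{k+1})-\nabla m_k^i(x_{k+1})$. Then

$$p_{k+1}=(1-\alpha)p_k+\frac{e_{i_k}}n,\qquad\frac1n\sum_ie_i=\nabla f(x_{k+1})-(1-\alpha)p_k,\qquad\frac1n\sum_i\|e_i\|^2\le4L_fN_k.\tag{4}$$

For the last bound, apply to $\phi=f_i$ and $\phi=m_k^i$ the standard inequality for smooth convex functions, $\|\nabla\phi(x)-\nabla\phi(v)\|^2\le2L_f[\phi(x)-\phi(v)-\langle\nabla\phi(v),x-v\rangle]$.

### B.2 Auxiliary lemmas

**Lemma 3** (kinetic energy)**.** *Under the assumptions of Theorem 2,*

$$\mathbb E_kP_{k+1}\le\Big(1-\alpha-\frac1{4n}\Big)P_k-(1-\alpha)(F_{k+1}-F_k)+\frac{N_k}{18n}.$$

*Moreover, $\mathbb E_kP_{k+1}\le3P_k+N_k$.*

*Proof.* Put $B_i:=\frac1nA_k^{-1/2}H_k^iA_k^{-1/2}$. Then $\sum_iB_i\preceq I$, and $B_i\preceq\frac14I$ because $n\ge4\kappa$. For $i=i_k$ we have $A_{k+1}\succeq A_k-H_k^i/n$, so

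$$A_k^{1/2}A_{k+1}^{-1}A_k^{1/2}\preceq(I-B_i)^{-1}\preceq I+\tfrac43B_i.$$

Let $q:=(1-\alpha)A_k^{-1/2}p_k$, $\hat e_i:=A_k^{-1/2}e_i$ and $\mathcal E:=\frac1n\sum_i\|\hat e_i\|^2\le4\kappa N_k$. By (4) and Young's inequality,

$$\mathbb E_k\Big\|q+\frac{\hat e_i}n\Big\|^2=\Big(1-\frac2n\Big)\|q\|^2-\frac{2(1-\alpha)}{\alpha n}\langle\nabla f(x_{k+1}),\Delta_k\rangle+\frac{\mathcal E}{n^2},$$

$$\mathbb E_k\Big\|q+\frac{\hat e_i}n\Big\|_{B_i}^2\le\frac5{4n}\|q\|^2+\frac{5\mathcal E}{4n^2}.$$

Convexity gives $\langle\nabla f(x_{k+1}),\Delta_k\rangle\ge F_{k+1}-F_k$. Consequently,

$$\mathbb E_kP_{k+1}\le(1-\alpha)^2\Big(1-\frac1{3n}\Big)P_k-(1-\alpha)(F_{k+1}-F_k)+\frac{4\alpha}{3n}\mathcal E.$$

The first claim follows from $\alpha\kappa\le1/100$. For the second, use $I+\frac43B_i\preceq\frac43I$ to get $\mathbb E_kP_{k+1}\le\frac83P_k+\frac{4\alpha}{3n}\mathcal E$. □

**Lemma 4** (paying for the noise)**.** *Under random order,*

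$$\mathbb E_k[D_{k+1}+3Q_{k+1}]\le D_k+3Q_k+F_{k+1}-F_k+\Big(\frac2n+8\alpha\Big)P_k-\frac{N_k}n.$$

*Proof.* We have $\mathbb E_kD_{k+1}=(1-\frac1n)D_k'$, and likewise for $Q$. Since $D_k-Q_k=f(x_k)-m_k(x_k)$, identity (3) yields

$$\mathbb E_k[D_{k+1}-Q_{k+1}]\le D_k-Q_k+F_{k+1}-F_k+\frac{2P_k}n-\frac{D_k'-Q_k'}n.$$

The triangle inequality gives $\sqrt{Q_k'}\le\sqrt{Q_k}+\sqrt{\alpha P_k/n}$. Hence $(1-\frac1{2n})Q_k'\le Q_k+2\alpha P_k$, and

$$\mathbb E_kQ_{k+1}\le Q_k+2\alpha P_k-\frac{Q_k'}{2n}.$$

Add four times the second display to the first. □

### B.3 Proof of Theorem 2

Let $\Phi_k:=P_k+\frac1{16}(D_k+3Q_k)+(\frac{15}{16}-\alpha)F_k$. When Lemmas 3 and 4 are combined, the terms in $F_{k+1}-F_k$ cancel:

$$\Phi_k-\mathbb E_k\Phi_{k+1}\ge\frac{P_k}{8n}+\frac{N_k}{144n}.$$

Strong convexity and (4) give $F_{k+1}\le\frac{2\kappa}{\alpha n}P_k+4\kappa N_k$. With the second claim of Lemma 3,

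$$\mathbb E_k\Phi_{k+1}\le\Big(3+\frac{2\kappa}{\alpha n}\Big)P_k+6\kappa N_k.$$

Thus $\Phi_k\ge\big(1+\frac{\min\{\alpha,1/n\}}{864\kappa}\big)\mathbb E_k\Phi_{k+1}$. This implies the stated rate, since $\Phi_k\ge0.9F_k$. If all centers start at $x_0$, then $D_0=Q_0=0$ and $P_0\le\alpha n\kappa F_0\le nF_0/100$, which gives the stated $C_0$. □

## C Divergence: proof

### C.1 Outline of the proof

1. Hessians can be prescribed freely on a discrete set while the gradients there remain those of $\frac\ell2\|x\|^2$ (Lemma 5).
2. We choose stored Hessians of rank one, in $n$ orthogonal directions of $\mathbf R^{n+1}$. The method is then almost confined to the remaining direction.
3. Each update lets us turn this direction slightly. We turn it so that the speed changes very slowly, and show that the path spirals outwards (Lemma 6).
4. We make different histories produce different points, so that one problem serves all of them.

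Throughout Appendices C and D, $K:=\kappa-2$.

### C.2 Prescribing the Hessians

**Lemma 5** (realization)**.** *Let $\kappa\ge3$ and $0\le\ell\le K$. Let $X\subset\mathbf R^d\setminus\{0\}$ have finitely many points in each bounded set. For $x\in X$ and $1\le i\le n$, let $0\preceq H^i(x)\preceq KI$ be given. There is a problem in $\mathcal F(n,\kappa)$ with $x^*=0$ and $f(x)-f^*=\frac{1+\ell}2\|x\|^2$ on $X$ such that, whenever all centers lie in $X$,*

$$A_k=I+\frac1n\sum_iH^i(v_k^i),\qquad p_k=x_k+\ell\bar v_k+\frac1n\sum_iH^i(v_k^i)(x_k-v_k^i).\tag{5}$$

*Proof.* Take disjoint closed balls of radii $s_x\le1$ around the points $x\in X$, none containing $0$. Let $\chi:\mathbf R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. For $N\ge1$, set

$$\phi_i(y):=\frac\ell2\|y\|^2+\frac12\sum_{x\in X}\chi\Big(\frac1N\ln\frac{s_x}{\|y-x\|}\Big)\big\langle(H^i(x)-\ell I)(y-x),y-x\big\rangle.$$

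Each cutoff equals one near its point $x$, so $\phi_i$ is smooth, $\nabla\phi_i(x)=\ell x$ and $\nabla^2\phi_i(x)=H^i(x)$. The $j$th derivative of the cutoff is $O(N^{-1}\|y-x\|^{-j})$ for $j=1,2$. Hence, inside a ball, $\nabla^2\phi_i$ is within $O(K/N)$ of a convex combination of $\ell I$ and $H^i(x)$.

For any $\beta>0$ and large $N$, we thus have $-\beta I\preceq\nabla^2\phi_i\preceq(K+\beta)I$ everywhere. Take $f_i:=\phi_i+\frac\beta2\|\cdot\|^2$ and $\mu:=1-\beta$. For small $\beta$ we have $K+2\beta\le(\kappa-1)\mu$, so the problem belongs to $\mathcal F(n,\kappa)$. The terms in $\beta$ cancel in $f$ and in $m_k$. □

### C.3 A moving frame

Assume the hypotheses of Theorem 3, and define

$$1+\ell:=\min\Big\{\kappa-1,\ \frac{16}\varepsilon+\frac2{\alpha\tau}\Big\},\qquad\lambda:=\frac\ell{1+\ell},\qquad\gamma:=\alpha(1+\ell).$$

Since $\kappa-1\ge16/\varepsilon$ and $\alpha\tau\kappa\ge1+\varepsilon$,

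$$\lambda\ge1-\frac\varepsilon{16},\qquad\frac1\gamma\le\Big(1-\frac{7\varepsilon}{16}\Big)\tau,\qquad(1+\ell)\min\{1,\alpha T\}\le\frac{20R}\varepsilon.\tag{6}$$

We maintain an orthonormal basis $t_k,u_k^1,\dots,u_k^n$ and run (2), (5) with $H^i(v_k^i)=Ku_k^i(u_k^i)^\top$. When $i=i_k$ is updated, we choose an angle $\varphi_k$ and set

$$t_{k+1}:=t_k\cos\varphi_k-u_k^i\sin\varphi_k,\qquad u_{k+1}^i:=u_k^i\cos\varphi_k+t_k\sin\varphi_k.$$

The other basis vectors, and therefore the other stored Hessians, do not change. Write

$$b_k:=x_k-\lambda w_k,\qquad\sigma_k:=\langle t_k,\Delta_k\rangle,\qquad y_k:=\langle t_k,x_k\rangle,\qquad z_k^i:=\langle u_k^i,x_k\rangle.$$

The matrix $A_k$ is diagonal in this basis. With $\alpha':=\alpha K/(K+n)$, iteration (2) becomes

$$\sigma_k=-\gamma\langle t_k,b_k\rangle,\tag{7}$$

$$\langle u_k^i,x_{k+1}-v_k^i\rangle=(1-\alpha')\langle u_k^i,x_k-v_k^i\rangle-\alpha'\frac{(1+\ell)n}K\langle u_k^i,b_k\rangle.\tag{8}$$

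Let $\eta$ be a small absolute constant and $C_1$ a large one. The constant $C$ of Theorem 3 is chosen after them. Constants in $O(\cdot)$ are absolute and do not depend on $\eta$, $C_1$ or $C$. Put

$$Z^2:=\frac{nR^4}{\eta\varepsilon},\quad\Lambda^2:=\frac{C_1R}\varepsilon,\quad\bar\varphi:=\frac{8R}Z,\quad\bar r:=\frac{\eta\varepsilon n}{\Lambda Z},\quad g:=\frac\varepsilon{256Z^2},\quad\rho_k:=(1+g)^{k/2}.$$

These choices give

$$RT\bar\varphi^2=64\eta\varepsilon,\qquad RT\bar\varphi\le8\eta Z,\qquad\bar r\le T\bar\varphi,\qquad gT\le\eta\varepsilon,\qquad RT\le\eta Z^2.\tag{9}$$

Start from $x_0:=-\gamma^{-1}t_0+2Z\sum_iu_0^i$, so that $\sigma_0=1$. We say that the *invariants hold at time $k$* if, for all $i$:

- (I1) $\rho_j\le\sigma_j\le\rho_{j+1}$ for $j\le k$;
- (I2) $Z\rho_j\le z_j^i\le\Lambda Z\rho_j$ for $j\le k$;
- (I3) $0\le\varphi_j\le\bar\varphi$ and $|\langle u_j^i,x_{j+1}-v_j^i\rangle|\le\bar r\rho_j$ for $j<k$.

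They hold at time $0$.

**Lemma 6** (steering)**.** *Let $i_0,\dots,i_k$ be regular and suppose the invariants hold at time $k$. For every $\sigma\in[\rho_{k+1},\rho_{k+2}]$ there is an angle $\varphi_k$ such that $\sigma_{k+1}=\sigma$ and the invariants hold at time $k+1$.*

*Proof. Step 1: the recent path is nearly straight.* We claim that, for $\max\{0,k-T\}\le j\le k$,

$$\langle t_k,x_k-x_j\rangle=(1+O(\eta\varepsilon))(k-j)\rho_k,\qquad\langle u_k^i,x_k-x_j\rangle=O(\eta Z)\rho_k.\tag{10}$$

Follow the coordinates $(c^0,c^1,\dots,c^n)$ of $x_s-x_j$ in the moving basis as $s$ goes from $j$ to $k$. They start at zero and change as follows.

- A step adds $\sigma_s=(1+O(\eta\varepsilon))\rho_k$ to $c^0$.
- By (I3), a run of steps with no update of $i$ changes $c^i$ by at most $2\bar r\rho_k$ in total.
- An update of $i$ rotates $(c^0,c^i)$ through an angle of at most $\bar\varphi$. This happens at most $3R$ times.

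As long as $|c^0|\le2T\rho_k$, we therefore have

$$|c^i|\le6RT\bar\varphi\rho_k+2(3R+1)\bar r\rho_k\le14RT\bar\varphi\rho_k.$$

Each rotation then changes $c^0$ by at most $|c^i|\bar\varphi+|c^0|\bar\varphi^2/2=O(\eta\varepsilon)\rho_k$. So the bound on $|c^0|$ persists, and (10) follows from (9). This step used only (I1) and (I3).

*Step 2: consequences.* The vector $w_k$ is an average of differences covered by (10). With (I2), this gives

$$\tfrac12Z\rho_k\le\langle u_k^i,b_k\rangle\le2\Lambda Z\rho_k,\tag{11}$$

and the same holds at earlier times. Iterate (8) from the moment center $i$ was last set, which takes at most $T$ steps. By (6),

$$|\langle u_k^i,x_{k+1}-v_k^i\rangle|\le\frac{20Rn}{\varepsilon K}\cdot2\Lambda Z\rho_k\le\bar r\rho_k.$$

The last inequality requires $K\ge40C_1nR^6/(\eta^2\varepsilon^4)$, which holds for large $C$. This proves the second half of (I3) for $j=k$. It also extends (10) to $x_{k+1}-x_j$ in the basis at time $k$, with $k+1-j$ in place of $k-j$.

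By (7) and (10),

$$y_k=\lambda\langle t_k,w_k\rangle-\sigma_k/\gamma=(1+O(\eta\varepsilon))\lambda\bar a_k\rho_k-\sigma_k/\gamma.$$

Using (6) and regularity, we obtain

$$|y_k|\le2T\rho_k,\qquad\text{and}\qquad y_k+\frac{\sigma_k}2\ge\frac{\varepsilon\tau}4\rho_k\ge\frac{\varepsilon n}8\rho_k\quad\text{if }k\ge T.\tag{12}$$

The derivation of (12) does not use (I2), and Steps 1 and 2 do not use $i_k$.

*Step 3: choosing the angle.* Let $i=i_k$ and $h_k:=a_k^i+1\le T$. The vector

$$b_{k+1}=b_k+(1-\lambda)\Delta_k+\frac\lambda n(x_{k+1}-v_k^i)$$

does not depend on $\varphi_k$. By (7), the requirement $\sigma_{k+1}=\sigma$ is equivalent to $\langle t_k-t_{k+1},b_{k+1}\rangle=\delta$, where

$$\delta:=\frac{\sigma-\sigma_k}\gamma+(1-\lambda)\sigma_k+\frac\lambda n\langle t_k,x_{k+1}-v_k^i\rangle.$$

Since $0\le\sigma-\sigma_k\le g\rho_k$, the extended form of (10) gives

$$\frac{h_k}{2n}\rho_k\le\delta\le\Big(1+\frac{2h_k}n\Big)\rho_k\le3R\rho_k.$$

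For any vector $\xi$,

$$\langle t_k-t_{k+1},\xi\rangle=\sin\varphi_k\,\big[\langle u_k^i,\xi\rangle+\tan(\varphi_k/2)\langle t_k,\xi\rangle\big].$$

Take $\xi=b_{k+1}$ or $\xi=x_{k+1}$, and $0\le\varphi_k\le\bar\varphi$. By (9), (10) and (12), the bracket equals $z_k^i+O(\eta Z)\rho_k$, so it lies between $\frac34z_k^i$ and $\frac54z_k^i$.

For $\xi=b_{k+1}$, the whole expression is zero at angle $0$ and at least $\frac12\bar\varphi\cdot\frac34Z\rho_k=3R\rho_k$ at angle $\bar\varphi$. By continuity, the required angle exists. This establishes (I1) and (I3), and hence (12), at time $k+1$. Comparing the two choices of $\xi$ also gives

$$\delta/2\le y_k+\sigma_k-y_{k+1}\le2\delta.$$

*Step 4: growth of the coordinates.* The rotation preserves the length of the projection of $x_{k+1}$ on its plane. It therefore changes the square of the $u^i$-coordinate by

$$G_k:=(y_k+\sigma_k-y_{k+1})(y_k+\sigma_k+y_{k+1}).$$

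By (12), the second factor is $O(T)\rho_k$, and it is at least $\varepsilon n\rho_k/8$ when $k\ge T$. Hence

$$|G_k|=O\big((1+h_k/n)T\big)\rho_k^2,\qquad\text{and}\qquad G_k\ge\frac\varepsilon{32}h_k\rho_k^2\quad\text{if }k\ge T.$$

The same bounds hold for all earlier updates.

Now fix any index $i$. Split the steps $0,\dots,k$ into runs that end at the updates of $i$, with possibly one unfinished run. By (I2) and (I3), the steps of a run ending at $s$ change $(z^i)^2$ by at most $3\Lambda Z\bar r\rho_s^2=3\eta\varepsilon n\rho_s^2$.

Put $\Sigma:=\sum_{j\le k}\rho_j^2=(\rho_{k+1}^2-1)/g$. A block of $T$ steps contains at most $3R$ updates of $i$, and their values $h_s$ sum to at most $2T$. Within a block, $\rho_s^2$ varies by a factor of at most two. Summing over blocks gives the following bounds.

- The runs contribute $O(\eta\varepsilon)(\Sigma+T\rho_k^2)$ in absolute value.
- The rotations contribute $O(R)(\Sigma+T\rho_k^2)$ in absolute value.
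- The rotations at times $s<T$ contribute $O(RT)\rho_k^2$ in absolute value.

The rotations at times $s\ge T$ contribute at least $\frac\varepsilon{32}(\Sigma-2T\rho_k^2)$, because their runs cover every step from $T$ to $k-T+1$. For small $\eta$, we conclude that

$$(z_{k+1}^i)^2\ge4Z^2+\frac\varepsilon{64}\Sigma-O(RT)\rho_k^2=4Z^2\rho_{k+1}^2-O(\eta Z^2)\rho_k^2\ge Z^2\rho_{k+1}^2.$$

Likewise, $(z_{k+1}^i)^2=O(R/\varepsilon)Z^2\rho_{k+1}^2\le\Lambda^2Z^2\rho_{k+1}^2$ for large $C_1$. The coordinate remains positive, since $z_{k+1}^i\ge z_k^i\cos\bar\varphi-O(T\bar\varphi)\rho_k$. This proves (I2). □

### C.4 Proof of Theorem 3

Apply Lemma 6 to all finite regular sequences, one at a time and in order of length. For a sequence $i_0,\dots,i_k$, the choice of $\sigma$ and its angle determines the next point $x_{k+2}$.

Different values of $\sigma$ give different points. Otherwise, by (7), the vector $\Delta_{k+1}+\gamma b_{k+1}$ would be orthogonal to two independent choices of $t_{k+1}$. It would then be orthogonal to the whole plane of rotation, and in particular to $u:=u_{k+1}^{i_k}$. But (8) gives

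$$\langle u,\Delta_{k+1}\rangle=-\frac{\gamma\langle u,b_{k+1}\rangle}{1+K/n},$$

and $\langle u,b_{k+1}\rangle>0$ by (11). This is a contradiction.

We can therefore always choose $x_{k+2}$ different from the finitely many points already constructed. Each point then determines its history, so each component is assigned at most one Hessian there. Unassigned Hessians are set to zero.

Let $X$ consist of the points $x_k$ reached along regular sequences $i_0,\dots,i_{k-1}$. There are finitely many for each $k$, and $\|x_k\|^2\ge nZ^2(1+g)^k$ by (I2). Hence Lemma 5 applies, and NIM on the resulting problem follows the constructed paths. Finally, $\|x_0\|^2\le4nZ^2+T^2\le5nZ^2$ and $g=\eta\varepsilon^2/(256nR^4)$. □

## D Sharpness: proof

We prove the four parts of Theorem 4 in turn.

### D.1 One visit per epoch

Any $2n$ consecutive indices contain a complete epoch and meet at most three epochs. Once every center has been updated, the ages are distinct nonnegative integers, so $\bar a_k\ge(n-1)/2$. The sequence is therefore $(2,n/2)$-regular, and Theorem 3 applies. □

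### D.2 Random order

Take $R:=\lceil10\ln n\rceil$ and $\tau:=(1-\varepsilon/4)n$. Then $\alpha\tau\kappa\ge1+\varepsilon/2$, so Theorem 3 applies with $\varepsilon/2$. It remains to estimate the probability of regularity.

Consider a window $i_{j-T},\dots,i_{j-1}$. It misses some index with probability at most $ne^{-R}$. By Chernoff's bound, it contains some index more than $3R$ times with probability at most $n(e^2/27)^R\le ne^{-R}$.

Let $M_s$ count the indices absent from the last $s$ terms of the window, and put $M:=\frac1n\sum_{s=1}^TM_s$. If the window contains every index, then $M=\bar a_j$. Also,

$$\mathbb EM=\sum_{s=1}^T(1-1/n)^s\ge n-2.$$

Changing one term of the window changes $M$ by at most $R$. The bounded differences inequality [7] thus gives $\Pr(M<\mathbb EM-t)\le\exp(-2t^2/(TR^2))$. Take $t=\varepsilon n/8$. For large $n$ we get $\Pr(M<\tau)\le n^{-9}$.

Call a window *bad* if one of these three events occurs. This has probability at most $q:=3n^{-9}$, and it is independent of the family of all disjoint windows. We use the following form of the local lemma [1, Lemma 5.1.1]. Suppose each of $k$ events has probability at most $\zeta(1-\zeta)^D$, where $0<\zeta<1$, and is mutually independent of all but at most $D$ of the others. Then none occurs with probability at least $(1-\zeta)^k$.

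With $\zeta=2q$ and $D=2T$, the first $k\ge T$ indices are regular with probability at least $(1-2q)^k$. Hence

$$\mathbb E\|x_k-x^*\|^2\ge\frac15\Big[\Big(1+\frac{c\,\varepsilon^2}{4nR^4}\Big)(1-6n^{-9})\Big]^k\|x_0-x^*\|^2.$$

For $n\ge n_0(\varepsilon)$ this tends to infinity. □

The growth is also typical over long horizons. By the union bound, the first $n^3$ indices are regular with probability at least $1-3n^{-6}$. On that event, for large $n$, the squared error grows by a factor of at least $e^n$.

### D.3 A periodic orbit for every $n$

Identify $\mathbf R^2$ with $\mathbf C$ and prescribe zero Hessians. Under cyclic order, (5) gives

$$x_{k+1}=(1-\alpha)x_k-\frac{\alpha\ell}n\sum_{j=0}^{n-1}x_{k-j}.$$

The sequence $x_k=e^{\mathrm i\omega k}$, with initial centers $v_0^i=x_{i-n}$, solves this recurrence if

$$1-\alpha=\frac{\sin\frac{(n+1)\omega}2}{\sin\frac{(n-1)\omega}2},\qquad\alpha\ell=\frac{n\sin\frac\omega2\,\sin\omega}{\sin\frac{n\omega}2\,\sin\frac{(n-1)\omega}2}.$$

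For $\pi/n<\omega\le4\pi/(3n)$, these formulas give $0<\alpha\le1$ and

$$0<\alpha\ell\le\frac{n\omega^2/2}{(\sqrt3/2)(1/\sqrt2)}\le\frac{15}n.$$

At the right endpoint, $\alpha\ge\sin\frac{2\pi}{3n}\ge1/n$, so $\ell\le15$. As $\omega\downarrow\pi/n$, we have $\ell\to\infty$. Hence some rational multiple $\omega$ of $\pi$ gives $\kappa-3<\ell<\kappa-2$. Its orbit is finite, so Lemma 5 realizes it. The step satisfies $\alpha\le15/(n(\kappa-3))\le18/(n\kappa)$. □

### D.4 A slow orbit

Take $d=1$, $\ell=0$, $x_0=1$, and prescribe the Hessian $K$ at every center. Then (5) gives

$$x_{j+1}=(1-\alpha)x_j+\frac{\alpha K}{K+1}\bar v_j\ge\Big(1-\frac\alpha{\kappa-1}\Big)\min_{s\le j}x_s.$$

Thus $x_j\ge(1-\frac\alpha{\kappa-1})^j>0$ under every order. Only finitely many points can be reached within $k$ steps. Applying Lemma 5 to them proves the claim. □
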